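# The Factor Two Is Optimal for Network Design with Unit Construction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the classical problem of building a limited number of links so that the sum of all pairwise distances is minimal. Wong showed in 1980 that routing all traffic through one median node is a 2-approximation. Leib, Fritzler and Leithäuser recently carried this over to directed networks and to a bicriteria model of public transport. We prove that the factor 2 is optimal unless **P** = **NP**. This holds for unweighted undirected graphs, for metric spaces and for unweighted digraphs. In the last two cases it holds even if the budget may be exceeded by any constant factor. For the transport model with unit lengths, uniform demand and large vehicles, we show that a single layout approximates the entire Pareto frontier within 2 in both objectives. The factor for travel time cannot be lowered at any constant loss in energy.

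## 1 Introduction

A basic task in transportation planning is to decide which links to build under a budget, so that the average trip is short. Scott [1] studied it as the optimal network problem. Johnson, Lenstra and Rinnooy Kan [2] proved it **NP**-complete, even if all construction costs and lengths equal one. Wong [3] showed that with arbitrary costs it cannot be approximated within $n^{1-\varepsilon}$ on $n$ nodes unless **P** = **NP**. For unit construction costs, where the budget is a number of links, he obtained a 2-approximation from a shortest path tree. Leib, Fritzler and Leithäuser [4] extended this algorithm to digraphs. They applied it to their Modal Split Problem, which trades travel time against energy consumption, and approximated the most energy-efficient Pareto point of a special case within 2 in both objectives.

These algorithms send everybody through one node and leave any further budget unspent, so it is natural to ask for something better. The complete graph shows that the factor 2 is tight when a sparse design is compared with the full network [5]. This does not settle the comparison with the best design within the budget. Indeed, for undirected graphs and a budget of exactly $n-1$ links, Wu et al. [6] found a polynomial time approximation scheme. For general budgets we know of no ratio below 2, and of no hardness result that excludes an approximation scheme. The converse problem of minimizing the number of links under a bound on the average distance was shown to be **NP**-hard in [7].

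Strong lower bounds are known for spanners [8, 9], but there a single badly served pair makes a solution infeasible. To lose a factor close to 2 on average, we make almost all pairs hard to serve at once. The obvious starting point, Label Cover with a constraint for every pair, can be approximated in quasi-polynomial time [10]. We therefore overlay many copies of a sparse instance, which creates two difficulties. First, undirected paths can move back and forth between labels and thereby connect inconsistent ones. We control this with a construction of Chuzhoy and Naor [11]. Second, two nodes may find a short connection in a copy in which they share no constraint. We confine all such pairs to one small exceptional set, by covering a nearly complete graph with induced copies of a large graph of bounded degree. This step is inspired by the construction of Alon, Moitra and Sudakov [12] for induced matchings.

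Section 2 defines the problems. In Section 3 we prove that no ratio below 2 is attainable unless **P** = **NP**. In unweighted undirected graphs, $n^{\varepsilon}$ links beyond a spanning tree already suffice for this. In metric spaces and unweighted digraphs, the bound persists under any constant violation of the budget. In Section 4 we extend the guarantee of [4] from one Pareto point to the whole frontier and show that its factor for travel time is optimal. The Appendix treats weighted sums of construction and routing costs.

## 2 Model

Let $G=(V,E)$ be a connected graph or a strongly connected digraph with $n$ nodes and lengths $d:E\to\mathbb N$. The *routing costs* of a spanning subgraph $G'$ are

$$R(G'):=\sum_{(u,v)\in V^2}\operatorname{dist}_{G'}(u,v).$$

The distance between two node sets is the least distance between their members. Distances are infinite if no path exists, in particular if one of the sets is empty. We write $[k]:=\{1,\dots,k\}$. Construction costs equal one throughout.

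> **Network Design Problem (NDP) & Directed Network Design Problem (DiNDP)**
>
> *Instance:* $G$, $d$ and a budget $\beta$, where $\beta\ge n-1$ in the undirected case and $\beta\ge 2(n-1)$ in the directed case.
>
> *Task:* Find a spanning subgraph $G'$ with at most $\beta$ edges and $R(G')$ minimal.

An undirected instance is *metric* if $G$ is complete and $d$ satisfies the triangle inequality.

We recall the upper bound of [3] and [4, Lemma 3.5]. Let $v$ minimize $\sum_u(\operatorname{dist}_G(u,v)+\operatorname{dist}_G(v,u))$. Let $G_v=(V,E_v)$ be a shortest path tree of $v$ or, in a digraph, the union of shortest path arborescences into and out of $v$. Then $G_v$ respects the budget, and routing through $v$ gives

$$R(G_v)\le n\sum_u\big(\operatorname{dist}_G(u,v)+\operatorname{dist}_G(v,u)\big)\le 2R(G).\tag{1}$$

We need the *Modal Split Problem* (MSP) only in the setting of [4, Corollary 3.7]. Here $G$ is a strongly connected digraph with unit lengths and $n\ge3$, and one passenger travels between each ordered pair of distinct nodes. Mode 0 is private transport and mode 1 is public transport. A solution $X$ consists of

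- a unit flow for every pair,
- a *layout* $L:E\to\mathbb N$ of public vehicles with $c_1\sum_eL(e)\le B$,
- a split of the total flow on each arc into a private part $f_0(e)$ and a public part $f_1(e)\le k_1L(e)$.

Flows and splits may be fractional. With $P_i:=\sum_ef_i(e)$, the travel time and the energy consumption are

$$\mathrm T(X)=\tau_0P_0+\tau_1P_1,\qquad \mathrm H(X)=\eta_0P_0+\eta_1\sum_eL(e).$$

We call the instance *uniform* if $k_1\ge(n-1)^2$, $c_1\le1$, $B\ge|E|$, $\eta_0>\eta_1>0$, $\tau_0\ge 0$ and $\tau_1>0$. The least possible energy consumption is $\mathrm H^*$, and $\mathrm T^{\mathrm H^*}$ is the least travel time among the solutions attaining it.

> **(MSP)**
>
> *Instance:* A uniform instance and an attainable bound $a$ on the travel time.
>
> *Task:* Find a solution $X$ with $\mathrm T(X)\le a$ and $\mathrm H(X)$ minimal.

An *$(\alpha,\alpha')$-approximation* is a solution with travel time at most $\alpha a$ whose energy consumption is at most $\alpha'$ times this minimum.

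## 3 Complexity Analysis

We say that a yes-case and a no-case are **NP**-hard to distinguish if a deterministic polynomial time reduction maps satisfiable formulas to the former and unsatisfiable ones to the latter. Our starting point is the following problem.

> **Label Cover**
>
> *Instance:* A simple $\Delta_0$-regular bipartite graph $(U_1\cup U_2,\mathcal E)$, alphabets $\Sigma_1,\Sigma_2$ and maps $\pi_e:\Sigma_1\to\Sigma_2$ for $e\in\mathcal E$.
>
> *Task:* Label the nodes of $U_i$ from $\Sigma_i$ so as to satisfy as many edges as possible. An edge $e=u_1u_2$ is satisfied if $\pi_e$ maps the label of $u_1$ to that of $u_2$.

For every $\delta>0$ there are constant $\Delta_0,\Sigma_1,\Sigma_2$ for which it is **NP**-hard to distinguish whether all edges or at most a $\delta$-fraction can be satisfied. This follows from the PCP theorem [13] and parallel repetition [14], applied to 3SAT-5 [15]. That construction has a constant degree $\Delta_i$ on each side $U_i$. Replacing every node of $U_i$ by $\Delta_i$ twins makes it regular. The optimal fraction does not change, as one sees by choosing a random twin of every node.

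We first turn inconsistency of labels into distance. The construction and the counting of paths in the next proof are due to Chuzhoy and Naor [11]. We adapt them to lists of answers on a regular graph.

**Lemma 3.1.** *For all integers $h,s\ge1$ and all $\theta\in(0,1)$ there is a constant $\Delta$ with the following property. Given a $\Delta$-regular graph $Q$, a graph $\Gamma$ and pairwise disjoint nonempty sets $A_q\subseteq V(\Gamma)$ for $q\in V(Q)$, it is **NP**-hard to distinguish:*

- *(yes) There are $a_q\in A_q$ with $\operatorname{dist}_\Gamma(a_q,a_{q'})\le2$ for every edge $qq'$ of $Q$.*
- *(no) For all lists $S_q\subseteq A_q$ with $|S_q|\le s$, at most a $\theta$-fraction of the edges $qq'$ of $Q$ satisfy $\operatorname{dist}_\Gamma(S_q,S_{q'})\le h$.*

*Proof.* We reduce from Label Cover. Set

$$k:=\lceil4hs/\theta\rceil+1,\qquad \delta:=\theta/(2k^2s^2),\qquad \Pi:=\{(i,j)\mid1\le i<j\le k\}.$$

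A *seed* is a tuple $\rho\in\mathcal E^\Pi$. It defines *questions* $q_1(\rho),\dots,q_k(\rho)$, where $q_i(\rho)$ consists of its *type* $i$ and a tuple indexed by $\Pi$. If $\rho_{ij}=u_1u_2$, then the entry at $(i,j)$ is $u_1$ in $q_i(\rho)$, it is $u_2$ in $q_j(\rho)$, and it is the edge $\rho_{ij}$ in the other $k-2$ questions.

The nodes of $Q$ are the questions, and $q_i(\rho)$ is adjacent to $q_j(\rho)$ for $i\ne j$. These two questions together determine $\rho$, and each question arises from $\Delta_0^{k-1}$ seeds. Hence $Q$ is regular of degree $\Delta:=(k-1)\Delta_0^{k-1}$, and its edges correspond bijectively to $\mathcal E^\Pi\times\Pi$.

The set $A_q$ consists of all *answers* $(q,\alpha)$, where $\alpha$ is indexed by $\Pi$, with $\alpha_{ij}\in\Sigma_2$ if $q$ has type $j$ and $\alpha_{ij}\in\Sigma_1$ otherwise. An answer has the type of its question. The graph $\Gamma$ contains all answers and, as nodes of type 0, all pairs $(\rho,\alpha)$ with $\alpha\in\Sigma_1^\Pi$. For each $j$ we join $(\rho,\alpha)$ to $(q_j(\rho),\alpha')$, where $\alpha'$ arises from $\alpha$ by replacing $\alpha_{ij}$ with $\pi_{\rho_{ij}}(\alpha_{ij})$ for all $i<j$. Since $k$ is constant, the construction is polynomial.

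Assume a labeling satisfies all edges. Answer each entry that is a node with its label, and each entry that is an edge with the label of its end in $U_1$. The answers to $q_1(\rho),\dots,q_k(\rho)$ then have a common neighbor of type 0, which gives the yes-case.

Now assume that no labeling satisfies more than a $\delta$-fraction, and let lists be given. Call $\rho$ *consistent* if, for some $(i,j)\in\Pi$, the lists of $q_i(\rho)$ and $q_j(\rho)$ contain answers whose labels at $(i,j)$ satisfy $\rho_{ij}$. Fix $(i,j)$ and all other coordinates of $\rho$. Then $q_i(\rho)$ depends only on the end of $\rho_{ij}$ in $U_1$, and $q_j(\rho)$ only on its end in $U_2$. Each of the $s^2$ choices of positions in the two lists therefore defines a labeling, with arbitrary labels where a list is too short. It follows that at most a fraction $k^2s^2\delta=\theta/2$ of the seeds is consistent.

In coordinate $(i,j)$, every node of $\Gamma$ of type other than $j$ specifies a node of $U_1$ and a label for it, which we call its *left record*. Every node of type other than $i$ specifies a node of $U_2$ and a label for it, its *right record*. If the entry is an edge $e$, the latter label is obtained by applying $\pi_e$. By construction, adjacent nodes that both have a left record have the same one, and likewise for right records.

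Fix an inconsistent seed $\rho$, an index $l\in[k]$ and an answer $b\in S_{q_l(\rho)}$. Let $I$ be the set of indices $i\ne l$ for which a path of length at most $h$ leads from $b$ to $S_{q_i(\rho)}$. Fix one such path for each $i\in I$.

For $i<j$ in $I$, the answer $b$ has both records at $(i,j)$, and they satisfy $\rho_{ij}$. If the path for $i$ avoided type $j$ and the path for $j$ avoided type $i$, their ends would inherit these records, and $\rho$ would be consistent. So one of the two paths has an inner node of the other index's type. Each path has at most $h-1$ inner nodes. Thus $\binom{|I|}2\le(h-1)|I|$, and $|I|\le2h$.

Summing over $b$, the list of $q_l(\rho)$ is within distance $h$ of at most $2hs\le(k-1)\theta/2$ of the other $k-1$ lists of this seed. Together with the bound on consistent seeds, this gives the no-case. ∎

The next lemma spreads the edges of a sparse graph over almost all pairs of a ground set, while its far more numerous non-edges land in one small set. As in [12], exceptional pairs are words that agree unusually often. The first step of the proof is related to Alon's coverings of complements of bounded degree graphs [16].

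**Lemma 3.2.** *Fix $\Delta\ge1$ and $\zeta\in(0,1/2]$. Given a $\Delta$-regular graph $Q$ on $N$ nodes, one can compute in polynomial time a set $Y$, a set $Z\subseteq Y^2$ containing the diagonal, and injections $\varphi_1,\dots,\varphi_J:V(Q)\to Y$ such that:*

*a) $|Z|\le\zeta^2|Y|^2$, and $(\varphi_c(q),\varphi_c(q'))\in Z$ for all $c$ and all nonadjacent $q,q'$.*

*b) At least $(1-\zeta)|Y|^2$ pairs are covered, that is, equal to $(\varphi_c(q),\varphi_c(q'))$ for some $c$ and adjacent $q,q'$.*

*c) $|Y|\le JN$ and $JN\Delta\le(2/\zeta)|Y|^2$.*

*Proof.* Let $\mu:=\lceil(80\Delta)^2\ln(N/\zeta)\rceil$ and $\xi:=(\zeta/N)^2$. By Hoeffding's inequality [17], a sum of $\mu$ independent $\{0,1\}$-variables exceeds its mean by $\mu/(80\Delta)$ or more with probability at most $\exp(-2\mu/(80\Delta)^2)\le\xi$. The same bound holds for deviations downwards.

We first construct words $x_q\in[5\Delta]^\mu$ with two properties:

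- Words of adjacent nodes agree in no position.
- Words of distinct nonadjacent nodes agree in at least $\mu/(20\Delta)$ and at most $\mu/(2\Delta)$ positions.

We choose the words one at a time. For the next node $q$, draw each letter independently and uniformly from those that no earlier neighbor of $q$ uses in this position. At least $4\Delta$ letters are available.

Let $q'$ be an earlier non-neighbor. Its word agrees with that of each earlier neighbor of $q$ in at most $\mu/(2\Delta)$ positions, so its letter is available in at least $\mu/2$ positions. The expected agreement of $x_q$ and $x_{q'}$ therefore lies between $\mu/(10\Delta)$ and $\mu/(4\Delta)$. Hence some requirement fails with probability at most $2N\xi<1$. A suitable word exists, and we find it by testing all $(5\Delta)^\mu=N^{O(1)}$ words.

Let $Y:=\{0,1\}^\mu$, and let $Z$ consist of the pairs that agree in more than $\mu/2+\mu/(80\Delta)$ positions. Then $Z$ is symmetric, contains the diagonal and has size at most $\xi|Y|^2$. For a table $z:[\mu]\times[5\Delta]\to\{0,1\}$ define

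$$\varphi^z(q):=\big(z(i,x_q(i))\big)_{i\in[\mu]}.$$

For a uniformly random table, the following statements hold.

- If $q,q'$ are adjacent, they read disjoint cells, so $(\varphi^z(q),\varphi^z(q'))$ is uniform on $Y^2$.
- If $q\ne q'$ are nonadjacent, their images agree wherever their words do, and independently with probability $1/2$ elsewhere. The expected agreement is at least $\mu/2+\mu/(40\Delta)$. So the pair of images lies outside $Z$ with probability at most $\xi$.
- Two distinct nodes have the same image with probability at most $2^{-\mu/2}\le\xi$.

Call $z$ *good* if $\varphi^z$ is injective and maps all nonadjacent pairs into $Z$. A table fails to be good with probability at most $2\binom N2\xi\le\zeta^2\le\zeta/2$.

We now choose good tables greedily. Suppose that more than $\zeta|Y|^2$ pairs are still uncovered. A random table maps an expected fraction of more than $\zeta$ of the $N\Delta$ ordered adjacent pairs to uncovered pairs. Tables that are not good contribute at most $\zeta/2$ to this expectation. Hence some good table, whose map is injective, covers at least $\zeta N\Delta/2$ new pairs. We find it by testing all $2^{5\Delta\mu}=N^{O(1)}$ tables.

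The process stops after $J\le2|Y|^2/(\zeta N\Delta)$ steps, and then a) and b) hold. Finally, b) gives $JN\Delta\ge|Y|^2/2$. Since $|Y|\ge2\Delta$, we obtain $JN\ge|Y|$. ∎

We combine both lemmas in an intermediate problem.

> **Access Selection**
>
> *Instance:* An unweighted graph $\Gamma^*$, called the *core*, and $p$ *terminals*. Each terminal owns some pairwise disjoint nonempty sets of core nodes, its *groups*. The total number of groups, counted separately for each owner, is $g$.
>
> *Task:* Find a *selection*, which assigns to each terminal $t$ a subset $S(t)$ of the union of its groups. Its *size* $\sum_t|S(t)|$ should be small, and many pairs $S(t),S(t')$ should be close in $\Gamma^*$.

**Lemma 3.3.** *Fix integers $h,C_0\ge1$ and $\zeta\in(0,1/2]$. On instances with $|V(\Gamma^*)|+|E(\Gamma^*)|+C_0\le p\le g$, it is **NP**-hard to distinguish:*

- *(yes) Some selection with exactly one node from each group satisfies $\operatorname{dist}_{\Gamma^*}(S(t),S(t'))\le2$ for at least $(1-\zeta)p^2$ ordered pairs of terminals.*
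- *(no) Every selection of size at most $C_0g$ satisfies $\operatorname{dist}_{\Gamma^*}(S(t),S(t'))>h$ for at least $(1-\zeta)p^2$ ordered pairs of distinct terminals.*

*Proof.* Apply Lemma 3.1 with $\theta:=\zeta^2/8$ and $s:=\lceil16C_0/\zeta^2\rceil$, and then apply Lemma 3.2 to $Q$. Let $\Gamma^*$ consist of $J$ disjoint copies of $\Gamma$, and write $A_q^c$ for the set $A_q$ in copy $c$.

Set $\nu:=|V(\Gamma^*)|+|E(\Gamma^*)|+C_0$. The terminals are the elements of $Y\times[\nu]$, and $(y,i)$ owns $A_q^c$ whenever $\varphi_c(q)=y$. Thus $\nu\le p=\nu|Y|\le\nu JN=g$. Replicating terminals to make the core cheap is a standard device for spanners [8].

In the yes-case, select the copy of $a_q$ from every group $A_q^c$. The claim follows from Lemma 3.2 b).

In the no-case, let $S$ have size at most $C_0g$. Call two terminals *close* if their selected sets are within distance $h$. For each $y\in Y$, choose a representative $t_y\in\{y\}\times[\nu]$ uniformly and independently, and put

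$$S_q^c:=S(t_{\varphi_c(q)})\cap A_q^c.$$

The expectation of $\sum_{c,q}|S_q^c|$ is at most $C_0g/\nu=C_0JN$.

Suppose that $(y,y')\notin Z$ and that $t_y,t_{y'}$ are close. Then there are $c,q,q'$ with $\varphi_c(q)=y$, $\varphi_c(q')=y'$ and $\operatorname{dist}(S_q^c,S_{q'}^c)\le h$. By Lemma 3.2 a), the questions $q$ and $q'$ are adjacent.

For fixed $c$, apply Lemma 3.1 after emptying all lists of size above $s$, and count the edges at these lists separately. This bounds the number of such ordered pairs $(q,q')$ by

$$\theta N\Delta+\frac{2\Delta}s\sum_q|S_q^c|.$$

The triple $(c,q,q')$ determines $(y,y')$. So the expected number of pairs outside $Z$ with close representatives is at most

$$\Big(\theta+\frac{2C_0}s\Big)JN\Delta\le\frac{\zeta^2}4\cdot\frac2\zeta|Y|^2=\frac\zeta2|Y|^2.$$

Pairs outside $Z$ have $y\ne y'$, so their representatives are independent. Hence at most $\zeta p^2/2$ close pairs of terminals lie over $Y^2\setminus Z$. At most $\zeta^2p^2\le\zeta p^2/2$ pairs lie over $Z$, and these include all pairs $(t,t)$. ∎

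We now return to network design. Fix $\varepsilon\in(0,1)$ and an integer $C\ge1$, and take an instance from Lemma 3.3 with

$$\ell:=\lceil41/\varepsilon\rceil,\qquad h:=2\ell,\qquad\zeta:=1/\ell,\qquad C_0:=8C\ell^2.$$

Each reduction below builds a *base graph* on $n_0$ nodes that contains the terminals. As in [2, 3], we give weight to the terminals by attaching $\Lambda$ leaves to each of them. The leaf edges have length 1 and are present in both directions in a digraph. We always ensure that $p\Lambda\ge\ell n_0$. The resulting graph has $n=n_0+p\Lambda$ nodes, and we set $\gamma:=(2\ell+34)n^2$. Since $2\varepsilon\ell\ge82$,

$$(2-\varepsilon)\gamma<(4\ell-13)n^2.\tag{2}$$

**Lemma 3.4.** *Let $G'$ be a spanning subgraph of such a graph.*

*a) If $G'$ has diameter at most $8\ell$ and at least $(1-\zeta)p^2$ ordered pairs of terminals have distance at most $2\ell+8$, then $R(G')\le\gamma$.*

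*b) If at least $(1-\zeta)p^2$ ordered pairs of terminals have distance at least $4\ell$ in $G'$, then so do at least $(1-3\zeta)n^2$ ordered pairs of nodes. In particular, $R(G')>(2-\varepsilon)\gamma$.*

*Proof.* We have $p\Lambda\ge(1-\zeta)n$. The leaves at the given pairs of terminals therefore form at least $(1-\zeta)^3n^2\ge(1-3\zeta)n^2$ ordered pairs. In a), these pairs have distance at most $2\ell+10$, and all other pairs contribute at most $3\zeta n^2\cdot8\ell=24n^2$. In b), these pairs have distance at least $4\ell$. Thus $R(G')\ge(4\ell-12)n^2$, and (2) applies. ∎

**Theorem 3.5.** *Let $\varepsilon\in(0,1)$ and let $C\ge1$ be an integer.*

*a) Given a connected undirected graph with unit lengths, a number $\gamma$ and an integer $r\le n^\varepsilon$, it is **NP**-hard to distinguish:*

- *(yes) Some spanning subgraph with $n-1+r$ edges has routing costs at most $\gamma$.*
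- *(no) Every spanning subgraph with at most $n-1+Cr$ edges has routing costs above $(2-\varepsilon)\gamma$.*

*b) The same holds for metric instances, with at most $(1+\varepsilon)n$ edges in the yes-case and at most $Cn$ edges in the no-case.*

*Proof.* Let $G_0$ consist of the core, the terminals and a hub $o$. Core edges have length 1. Join $o$ to every core node and every terminal by an edge of length $2\ell$. Join each terminal to every node in its groups by an *access edge* of length $\ell$. For a selection $S$, let $G_0[S]$ be the subgraph that omits the access edges from $t$ to nodes outside $S(t)$, for every terminal $t$.

For distinct terminals $t,t'$ we have

$$\begin{aligned}\operatorname{dist}_{\Gamma^*}(S(t),S(t'))\le2&\ \Longrightarrow\ \operatorname{dist}_{G_0[S]}(t,t')\le2\ell+2,\\ \operatorname{dist}_{\Gamma^*}(S(t),S(t'))>h&\ \Longrightarrow\ \operatorname{dist}_{G_0[S]}(t,t')\ge4\ell.\end{aligned}\tag{3}$$

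The first implication is immediate. For the second, a path through $o$ uses two edges of length $2\ell$. A path through a third terminal uses four edges of length at least $\ell$. Any other path consists of two access edges and a core path of length above $2\ell$.

In both parts we set $r:=g+|E(\Gamma^*)|\le2g$.

a) The base graph is $G_0$ with every edge subdivided into edges of length 1. Take $\Lambda:=\ell n_0+r^{\lceil1/\varepsilon\rceil}$, so that $r\le n^\varepsilon$.

In the yes-case, delete from each unselected access path its edge at the terminal. If we did the same for the $g$ selected paths and also deleted the core edges, a spanning tree would remain. So our subgraph has $n-1+r$ edges. Every node is within distance $3\ell$ of $o$. By (3) and Lemma 3.4 a), the routing costs are at most $\gamma$.

In the no-case, let $G'$ have at most $n-1+Cr$ edges. We may assume that it is connected. Let $S$ be the selection given by the access paths that lie entirely in $G'$. Deleting at most $Cr$ edges turns $G'$ into a tree. The access paths that survive, viewed as edges, form a forest on the terminals and core nodes. So there are at most $2g$ of them, and $S$ has size at most $Cr+2g\le C_0g$.

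A simple path between terminals cannot use an incomplete access path. Distances between terminals in $G'$ are therefore at least those in $G_0[S]$. Lemma 3.3, (3) and Lemma 3.4 b) give the claim.

b) The base graph is $G_0$ itself, so $n_0\le2g$. Take $\Lambda:=\lceil2\ell g/p\rceil$, and call the graph with leaves $G_1$. Then $2\ell g\le n\le3\ell g$. The instance is the complete graph on these nodes with $d:=\operatorname{dist}_{G_1}$.

In the yes-case, $G_0[S]$ together with the leaves has $n-1+r$ edges, and $r\le n/\ell\le\varepsilon n$. As in a), its routing costs are at most $\gamma$. Passing to the lengths $d$ does not increase them.

In the no-case, let $G'$ have at most $Cn$ edges. Replace each edge by a shortest path in $G_1$. In the union of these paths, no distance is larger than in $G'$. Since $G_1$ has diameter at most $6\ell$, each path contains at most six access edges. The union thus defines a selection of size at most $6Cn\le18C\ell g\le C_0g$, and we conclude as in a). ∎

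In digraphs we can even arrange that the good design is a cheapest strongly connected one.

**Theorem 3.6.** *Let $\varepsilon\in(0,1)$ and let $C\ge1$ be an integer. Given a strongly connected digraph with unit lengths and a number $\gamma$, it is **NP**-hard to distinguish:*

- *(yes) Some strongly connected spanning subgraph with the minimum possible number of arcs has routing costs at most $\gamma$.*
- *(no) Every spanning subgraph with at most $Cn$ arcs has routing costs above $(2-\varepsilon)\gamma$.*

*Proof.* The base graph contains the core nodes, the terminals, a hub $o$ and the following parts. All paths have new inner nodes.

1. Each core edge is replaced by two opposite directed paths of length 2.
2. Each core node has a path of length $\ell$ to $o$ and one from $o$.
3. Each terminal $t$ has two further nodes $t^+,t^-$ and four paths of length $\ell$, which form a cycle $t\to t^+\to o\to t^-\to t$.
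4. For each group $A$ of $t$ there are new nodes $A_t^+,A_t^-$ and arcs $(t^+,A_t^+)$ and $(A_t^-,t^-)$. There are also two *bundles* of *access arcs*, $\{(A_t^+,u)\mid u\in A\}$ and $\{(u,A_t^-)\mid u\in A\}$.

Counting nodes gives

$$n_0=1+2|E(\Gamma^*)|+(2\ell-1)|V(\Gamma^*)|+(4\ell-1)p+2g\le7\ell g.$$

With $\Lambda:=\lceil7\ell^2g/p\rceil$ we obtain $C_0\le n\le8\ell^2g$.

Partition the arcs into *blocks*. Each bundle is a block, and every other arc forms a block by itself. Each block is the set of all arcs leaving some node, or the set of all arcs entering some node. If $\sigma$ is the number of blocks, a strongly connected spanning subgraph therefore has at least $\sigma$ arcs.

Conversely, keep one arbitrary arc from each block. Then every node reaches $o$, and is reached from $o$, within $4\ell$ steps. So the diameter is at most $8\ell$, and $\sigma$ is the minimum number of arcs. Comparison with $G_v$ shows that $\sigma\le2(n-1)$.

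In the yes-case, keep in each bundle the arc at the selected node. If $S(t)$ and $S(t')$ are within distance 2 in $\Gamma^*$, there is a path from $t$ to $t'$ of length at most $\ell+2+4+2+\ell$. Lemma 3.4 a) applies.

In the no-case, let $G'$ be any spanning subgraph with at most $Cn\le C_0g$ arcs. Let $S(t)$ contain the core nodes that are incident in $G'$ with an access arc of $t$. This selection has size at most $C_0g$.

A simple path from $t$ to another terminal $t'$ starts with the path $t\to t^+$ and ends with the path $t'^-\to t'$. If it visits $o$ or a third terminal, it contains two more paths of length $\ell$. Otherwise it enters the core in $S(t)$ and stays there until it leaves from $S(t')$, because leaving through an access arc leads to the terminal that owns this arc.

Hence $\operatorname{dist}_{\Gamma^*}(S(t),S(t'))>h$ implies $\operatorname{dist}_{G'}(t,t')\ge4\ell$. By Lemma 3.3, the hypothesis of Lemma 3.4 b) holds for $G'$. ∎

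**Corollary 3.7.** *Unless **P** = **NP**, the best constant approximation ratio attainable in polynomial time is exactly 2 for*

*a) NDP, even with unit lengths and $\beta\le n+n^\varepsilon$ for any fixed $\varepsilon>0$,*

*b) metric NDP,*

*c) DiNDP, even with unit lengths and $\beta=2(n-1)$.*

*In b) and c) this remains true if the algorithm may use $\alpha'\beta$ edges, for any constant $\alpha'\ge1$.*

*Proof.* The upper bound is (1). For the lower bound, apply Theorems 3.5 and 3.6 with arbitrarily small $\varepsilon$ and $C:=\lceil2\alpha'\rceil$, where $\alpha'=1$ in a). Use the budgets $n-1+r$, $\lfloor(1+\varepsilon)n\rfloor$ and $2(n-1)$, respectively. A $(2-\varepsilon)$-approximation would have routing costs at most $(2-\varepsilon)\gamma$ exactly in the yes-case. ∎

## 4 Approximability of Pareto Optimal Solutions

For uniform instances, [4, Corollary 3.7] provides a solution with $\mathrm H\le2\mathrm H^*$ and $\mathrm T\le2\mathrm T^{\mathrm H^*}$. We first show that its layout serves the whole Pareto frontier equally well.

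For $\lambda\in[0,1]$, let $X_\lambda$ place one vehicle on each arc of $G_v$. A share $\lambda$ of each demand travels privately along a shortest path in $G$. The rest travels by public transport along a shortest path in $G_v$.

The budget is respected since $c_1|E_v|\le|E|\le B$. A simple path through an arc neither starts at its head nor ends at its tail. So the public load of an arc is at most $(n-1)^2\le k_1$, and $X_\lambda$ is feasible. Its objective values are

$$\mathrm T(X_\lambda)=\lambda\tau_0R(G)+(1-\lambda)\tau_1R(G_v),\qquad\mathrm H(X_\lambda)=\lambda\eta_0R(G)+\eta_1|E_v|.$$

**Theorem 4.1.** *For every solution $X$ of a uniform instance there is a $\lambda\in[0,1]$ with $\mathrm T(X_\lambda)\le2\mathrm T(X)$ and $\mathrm H(X_\lambda)\le2\mathrm H(X)$. In particular, a $(2,2)$-approximation for (MSP) can be computed in polynomial time.*

*Proof.* The values $P_0,P_1$ of $X$ satisfy $P_0+P_1\ge R(G)$. Let $\lambda:=\min\{1,P_0/R(G)\}$. Then $\lambda R(G)\le P_0$ and $(1-\lambda)R(G)\le P_1$. By (1),

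$$\mathrm T(X_\lambda)\le\tau_0P_0+2\tau_1P_1\le2\mathrm T(X).$$

Let $j$ be the number of nodes that have no vehicle of $X$ on any outgoing arc. At each of them, $n-1\ge2$ passengers depart privately. Hence $P_0\ge2j$ and $\sum_eL(e)\ge n-j$. It follows that

$$2\mathrm H(X)\ge\eta_0P_0+2\eta_0j+2\eta_1(n-j)\ge\eta_0P_0+2\eta_1n\ge\mathrm H(X_\lambda).$$

Both objectives are affine in $\lambda$. For a given bound $a$, we can therefore minimize $\mathrm H(X_\lambda)$ subject to $\mathrm T(X_\lambda)\le2a$ in polynomial time. ∎

The factor for travel time cannot be improved, however fast private transport is.

**Theorem 4.2.** *Fix $\tau_0\ge0$, $\tau_1>0$, $\eta_0>\eta_1>0$, $\varepsilon\in(0,1)$ and $\alpha'\ge1$. Unless **P** = **NP**, neither of the following can be computed in polynomial time on uniform instances:*

*a) a $(2-\varepsilon,\alpha')$-approximation for (MSP),*

*b) a solution $X$ with $\mathrm T(X)\le(2-\varepsilon)\mathrm T^{\mathrm H^*}$ and $\mathrm H(X)\le\alpha'\mathrm H^*$.*

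*Proof.* Take the digraph of Theorem 3.6 with $C:=\lceil2\alpha'\rceil$. Set $k_1:=(n-1)^2$, $c_1:=1$, $B:=|E|$ and $a:=\tau_1\gamma$.

Each block carries at least one unit of flow. It consumes at least $\eta_1$ energy if it has a vehicle, and at least $\eta_0>\eta_1$ otherwise. Conversely, one vehicle per block suffices to carry all passengers. Thus $\mathrm H^*=\eta_1\sigma\le2\eta_1n$.

In the yes-case, the subgraph from Theorem 3.6 yields a solution with energy consumption $\mathrm H^*$ and travel time at most $a$. An algorithm for a) or b) would then return a solution $X$ with

$$\mathrm H(X)\le C\eta_1n\qquad\text{and}\qquad\mathrm T(X)\le(2-\varepsilon)a.\tag{4}$$

It remains to show that no solution satisfies (4) in the no-case. Assume the first inequality, and let $E':=\{e\mid L(e)>0\}$. Then $|E'|\le Cn$ and $P_0\le Cn$. By the proof of Theorem 3.6 and Lemma 3.4 b), at least $(1-3\zeta)n^2$ pairs have distance at least $4\ell$ in $(V,E')$.

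Decompose the flows of these pairs into paths and cycles. All flow outside $E'$ is private, so the paths that leave $E'$ carry at most $P_0$ units in total. Every other path has length at least $4\ell$. Hence

$$P_0+P_1\ge4\ell\big((1-3\zeta)n^2-P_0\big).$$

Since $n\ge C_0\ge(4\ell+1)C$, we obtain

$$P_1\ge(4\ell-12)n^2-(4\ell+1)Cn\ge(4\ell-13)n^2.$$

By (2), $\mathrm T(X)\ge\tau_1P_1>(2-\varepsilon)a$. Running the algorithm for its polynomial time bound and testing (4) would therefore distinguish the two cases. ∎

## A Appendix

The threshold stays the same if the budget is replaced by a price per link.

**Corollary A.1.** *Consider minimizing $\omega|E'|+R(G')$ over spanning subgraphs $G'=(V,E')$, where $\omega\ge0$ is part of the input. This problem has a polynomial time 2-approximation. Unless **P** = **NP**, it has none with a smaller constant ratio, even on metric instances or on digraphs with unit lengths.*

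*Proof.* The subgraph $G_v$ has at most twice as many edges as any connected or strongly connected spanning subgraph. Together with (1), this gives the upper bound.

For the lower bound, use Theorem 3.5 b) or Theorem 3.6 with $C:=\lceil4/\varepsilon\rceil$ and $\omega:=\varepsilon\gamma/(2n)$. In the yes-case, the good subgraph has at most $2n$ edges, so the optimum is at most $(1+\varepsilon)\gamma$. In the no-case, a subgraph with more than $Cn$ edges costs more than $2\gamma$, and every other subgraph costs more than $(2-\varepsilon)\gamma$. The ratio $(2-\varepsilon)/(1+\varepsilon)$ tends to 2 as $\varepsilon\to0$. ∎

## Nomenclature

| Symbol | Meaning |
|---|---|
| $R$, $\beta$, $\gamma$ | Routing costs, edge budget, threshold for the routing costs |
| $G_v$ | Shortest path subgraph of a median $v$ |
| $Q$, $N$, $\Delta$ | Graph of questions, its number of nodes, its degree |
| $\Gamma$, $A_q$ | Graph of answers, set of answers to $q$ |
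| $Y$, $Z$, $J$ | Ground set, exceptional pairs, number of copies of $Q$ |
| $\Gamma^*$, $p$, $g$ | Core, number of terminals, number of groups |
| $\ell$, $\Lambda$ | Length scale, number of leaves per terminal |
| $\sigma$ | Number of blocks in the directed construction |
| $L$, $P_0$, $P_1$ | Layout, private and public passenger distance |
| $\tau_i$, $\eta_i$ | Travel time and energy per unit of distance in mode $i$ |
| $k_1$, $c_1$, $B$ | Vehicle capacity, vehicle cost, vehicle budget |
| $\mathrm T$, $\mathrm H$ | Total travel time, total energy consumption |
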